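# Cost-Independent Linear Convergence for Distributed Economic Dispatch With Short and Infrequent Broadcasts

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dong, Mao, Perc, Du and Tang gave a linearly convergent event-triggered algorithm for the economic dispatch problem. It broadcasts real numbers, and its rate depends on the conditioning of the costs. This paper treats the same scalar problem, with capacity limits and strongly convex, possibly nonsmooth costs, on a fixed connected graph with $N$ agents and diameter $D$. A broadcast carries $B$ bits, and an agent may broadcast once every $\tau$ time slots. Given a spanning tree and bounds on the solution, the proposed algorithm converges linearly for all $B,\tau\ge1$, with an exponent independent of the costs. Let $C=\lceil D/\tau\rceil(B+\lceil\log_2(\tau+1)\rceil)$. Whenever $C\ge\log_2^4(2N)$, the best exponent of any deterministic algorithm is shown to be $\Theta(\log C/(D+\tau))$. On a path with $B=\tau=1$ it is $(1+o(1))\log_2N/N$. An event-triggered version needs no payload at all. On trees of large diameter, with $B=1$ and $\tau\ge D\log_2(1+N/D)$, it beats every deterministic time-triggered algorithm by a factor $\Omega(\log D/\log\log D)$.**

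***Index Terms*—Distributed economic dispatch, linear convergence rate, event-triggered scheme, limited data rate, lower bound.**

## I. Introduction

In the economic dispatch problem (EDP), generators with private costs and capacity limits must meet a total demand at least cost. A distributed algorithm does this through messages between neighbours. Its speed is therefore limited by what the communication network can carry.

### A. Motivations

Dong et al. [1] measure the communication burden by the number of iterations, the frequency of broadcasts and the size of a broadcast. Their main theorem states that a dynamic event-triggered algorithm converges linearly for smooth, strongly convex costs. It leaves room on all three counts.

- The rate depends on the condition number and on the Laplacian spectrum. The proof also uses strong convexity of the local dual functions, which fails where a generator is saturated.
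- No bound below one is given for the broadcast frequency.
- Each broadcast is an exact real number.

This paper prescribes the size and the frequency of broadcasts and asks for the best possible linear rate.

### B. Literature Review

First, consider the number of iterations. Dynamic triggering was recently extended to switching graphs in [2], for smooth costs without capacity limits. In the absence of such limits, optimal gossip-based first-order methods [3], [4] have an exponent of order $\sqrt{\gamma/\kappa}$, where $\gamma$ is the spectral gap and $\kappa$ the condition number. On a path this is $1/(N\sqrt\kappa)$. Distributed bisection [5] handles capacity limits, using real-valued consensus iterations.

Second, consider the size of a broadcast. Quantized algorithms with linear rates appear in [6], [7], [8], and their rates depend on the costs. The works [9], [10], [11] bound the total number of bits for two parties or a coordinator, rather than the time needed on a graph.

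Third, consider the frequency. It is known that the timing of a transmission carries information, both in function computation [12] and in event-triggered control [13].

Several earlier ideas are used below. Tsitsiklis and Luo [9] solve the scalar two-party problem by shrinking either an interval for the argument or an interval for the derivative. Algorithm 1 extends this alternative to $N$ parties. The closest network result is that of Kuhn, Locher and Wattenhofer [14]. They use pipelined multiway search to select among $n$ items in time $O(D\log_Dn)$, and they prove a matching bound for algorithms that treat the items as indivisible. The lower bounds here follow the pattern of round elimination [15]. Lemma 5 adapts the interval arguments for deterministic approximate counting in [16], [17] to two-way communication.

### C. Statement of Contributions

All results concern scalar outputs, as in the analysis of [1], and deterministic algorithms on a fixed graph. In place of the weight matrix and step sizes of [1], the algorithm needs a spanning tree and bounds on the solution.

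- Linear convergence is proved for every payload $B$ and minimum inter-event time $\tau$, with capacity limits and without smoothness. The exponent is explicit and independent of the costs (Theorem 1). Empty broadcasts also suffice (Theorem 2).
- The optimal exponent is determined up to absolute constants on every graph when $C\ge\log^4(2N)$, and up to logarithmic factors in $N$ otherwise. The leading constant is found in two asymptotic regimes (Theorem 3). On a long path, one-bit broadcasts give a larger exponent than the real-valued guarantees of [3], [4].
- On trees of large diameter with infrequent one-bit broadcasts, event triggering is proved to beat every fixed schedule by an unbounded factor (Theorem 4).

### D. Paper Organization

Section II gives the model and Section III the algorithm. Section IV states the results, Section V evaluates them on an example, and Section VI concludes. The theorems are proved in the appendices.

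## II. Preliminaries

### A. Notations

Here $\log$ has base 2, $\|\cdot\|_1$ is the $\ell_1$ norm, and $a_\pm=\max\{\pm a,0\}$. Bold letters stack the variables of all agents. The constants in $O$, $\Omega$ and $\Theta$ are absolute.

### B. Communication Topology

*Assumption 1:* The graph is fixed, undirected and connected, with $N\ge2$ agents, diameter $D$ and radius $r$. A breadth-first spanning tree of height $r$ is given. Each agent knows $N$, $r$, its parent, its children and its depth $h_i$.

Time is divided into slots $k=1,2,\dots$, each corresponding to one communication step of [1]. In a slot, an agent is silent or broadcasts a word of $B\ge1$ bits. Its neighbours receive the word at the end of the slot and know the sender. Two broadcasts of the same agent must be at least $\tau\ge1$ slots apart.

An *algorithm* specifies each agent's broadcasts, and its output $x_i^k$ after slot $k$, as deterministic functions of its own data and of what it has received. These functions may depend on the whole graph, and local computation is unrestricted. The algorithm is *time-triggered* if the broadcast slots do not depend on the data.

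In $\max\{D,\tau\}$ consecutive slots an agent has at most $(1+\tau2^B)^{\lceil D/\tau\rceil}\le2^C$ broadcast patterns, where

$$C=\lceil D/\tau\rceil\big(B+\lceil\log(\tau+1)\rceil\big).$$

### C. Problem Formulation

Agent $i$ knows $F_i$, $\mathcal X_i$ and $d_i$. The EDP is

$$\min\sum_{i=1}^NF_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^Nx_i=\sum_{i=1}^Nd_i=d,\quad x_i\in\mathcal X_i.\tag{1}$$

*Assumption 2:* Each $\mathcal X_i\subseteq\mathbb R$ is a nonempty closed interval, on which $F_i$ is continuous and $\mu$-strongly convex.

Define the response to a price $\lambda$ and the mismatch by

$$x_i(\lambda)=\arg\min_{x\in\mathcal X_i}\{F_i(x)+\lambda x\},\qquad g(\lambda)=d-\sum_ix_i(\lambda).$$

Each response is nonincreasing and $1/\mu$-Lipschitz. If $g(\lambda^*)=0$, then $\mathbf x^*=\mathbf x(\lambda^*)$ is the unique solution of (1).

*Assumption 3:* The agents know $R,\chi^0>0$ such that $g$ has a zero $\lambda^*\in[-R,R]$ and $\|\mathbf d-\mathbf x^*\|_1\le\chi^0$.

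*Remark 1:* Such bounds are available in the setting of [1], where (1) is feasible and each $F_i'$ is $l$-Lipschitz. Take
$$R\ge\max_i|F_i'(x_i(0))|+l\sum_i|d_i-x_i(0)|,\qquad\chi^0\ge\sum_i\max_\pm|x_i(\pm R)-d_i|.$$
If $g(0)>0$, then at the price $-R$ each generator is at its upper limit or has raised its output by at least $g(0)$. Hence $g(-R)\le0$. The case $g(0)<0$ is symmetric. Both bounds can be collected from rounded-up local numbers in a finite start-up phase.

An algorithm *has exponent $\rho$* if there is a constant $K$ such that $\|\mathbf x^k-\mathbf x^*\|_1\le K2^{-\rho k}$ for all $k$ and all instances with the given $\mu,R,\chi^0$. The constant may depend on these numbers, the graph, $B$ and $\tau$. Let $\rho^*$ be the supremum of the exponents of all algorithms.

## III. Algorithm Design

### A. Problem Reformulation

All the numbers $x_i(\lambda)-x_i^*$ have the same sign, so

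$$\|\mathbf x(\lambda)-\mathbf x^*\|_1=|g(\lambda)|\le N|\lambda-\lambda^*|/\mu.\tag{2}$$

Plain bisection on $g$ would need ever longer words. To avoid this, the agents keep a common interval $I$, a common dynamic threshold $\chi$ and private references $\hat x_i$, subject to

$$\lambda^*\in I,\qquad\sum_i\hat x_i=d,\qquad\|\hat{\mathbf x}-\mathbf x^*\|_1\le\chi.\tag{3}$$

For a trial price $\lambda$, they communicate only about the errors $e_i=\hat x_i-x_i(\lambda)$, whose sum is $g(\lambda)$. Little cancellation can occur in this sum.

*Lemma 1:* Let (3) hold. If $\lambda\ge\lambda^*$, then $\sum_i(e_i)_-\le\chi/2$. If $\lambda\le\lambda^*$, then $\sum_i(e_i)_+\le\chi/2$.

*Proof:* In the first case $e_i\ge\hat x_i-x_i^*$. The numbers $\hat x_i-x_i^*$ sum to zero, so their negative parts sum to at most $\chi/2$. The second case is symmetric. ∎

Fix integers $q,Q\ge2$ and put $\delta=\chi/(4Q)$. A *test* of $\lambda$ gives the root one of three verdicts. The test is *correct* if:

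- the verdict *high* implies $\lambda>\lambda^*$;
- the verdict *low* implies $\lambda<\lambda^*$;
- with the verdict *close*, each agent holds a number $\tilde e_i$, the root holds $\tilde g=\sum_i\tilde e_i$, and

$$\sum_i|\tilde e_i-e_i|\le\delta,\qquad|\tilde g|\le\delta.\tag{4}$$

**Algorithm 1**

**Step 1: Initialization.** Set $I=[-R,R]$, $\chi=\chi^0$, $\hat x_i=d_i$ and $n_1=n_2=0$.

**Step 2: Computation and Communication.** Repeat the following *epoch*.

1. Test the $q-1$ prices that divide $I$ into $q$ equal parts.
2. If no verdict is close, the root announces the part of $I$ that lies above all low prices and below all high prices. This part becomes $I$, and $n_1$ increases by one.
3. Otherwise the root announces the first close price. Using the numbers from that test, each agent subtracts $\tilde e_i$ from $\hat x_i$, and the root also adds $\tilde g$ to its own reference. Then $\chi$ is divided by $Q$, and $n_2$ increases by one.

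**Step 3: Output.** Let $\lambda^k$ be the last announced close price if $Q^{n_2}>q^{n_1}$, and the midpoint of $I$ otherwise, as of the last completed epoch. Output $x_i^k=x_i(\lambda^k)$.

### B. Time-Triggered Test

Agent $i$ clips $e_i$ to $[-\chi,\chi]$ and rounds the result to the nearest number $\tilde e_i=2\delta u_i/N$ with $u_i\in\mathbb Z$. The verdict is

$$\text{high if }\tilde g>\delta,\qquad\text{low if }\tilde g<-\delta,\qquad\text{close otherwise}.\tag{5}$$

Since $|u_i|\le2NQ$, the sum $\sum_iu_i$ is determined by its residue modulo $2^w$, where $w=\lceil\log(5N^2Q)\rceil$.

Each non-root agent sends the residues of its $q-1$ subtree sums, least significant bit first, in $p=\lceil qw/B\rceil$ words. Its $j$th word depends only on its own data and the first $j$ words of its children. It can therefore be sent in slot $r-h_i+1+(j-1)\tau$ of the epoch.

The announcement has $2q-1$ possible values, so it also fits into $p$ words. An agent with children sends its $j$th word in slot $r+p\tau+h_i+(j-1)\tau$. All broadcasts of an agent are then at least $\tau$ slots apart if the epoch has length

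$$T_1=2r+2\tau\lceil qw/B\rceil.$$

### C. Event-Triggered Test

This test uses only the times of the broadcasts. Take $q=Q=2$, so that $\delta=\chi/8$. Put
$$\eta=\frac1{50r},\qquad\gamma_t=\frac rN\big((1+\eta)^t-1\big),$$
and let $M$ be the least integer with $\gamma_M\ge1$. Then $M\le\lceil51r\ln(1+N/r)\rceil$.

A *pass* adds nonnegative numbers $v_i$ approximately. Agent $i$ waits until each child $j$ has broadcast, and reads a number $S_j$ from the time of that broadcast. It then computes

$$t_i=\max\Big\{t\in\{0,\dots,M\}:\gamma_t\le v_i+\sum_{j\text{ child of }i}S_j\Big\},\qquad S_i=\gamma_{t_i}.$$

Unless it is the root, it is triggered in slot $r-h_i+1+t_i$ of the pass. The rule is causal because $t_i\ge t_j$ for every child $j$. Write $\tilde v_i=S_i-\sum_jS_j$.

Two passes are run, with $v_i^+=(e_i)_+/\chi$ and $v_i^-=(e_i)_-/\chi$. The verdict is high if the root reaches $t=M$ in the first pass, and low if it does so in the second. Otherwise (5) is applied to $\tilde e_i=\chi(\tilde v_i^+-\tilde v_i^-)$. The root knows their sum, which telescopes to $\chi(S^+_{\rm root}-S^-_{\rm root})$.

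In a third pass the root signals the verdict by broadcasting in one of three slots. Each agent with children repeats the signal one slot after its parent. Every pass is followed by $\tau$ silent slots, so the epoch has length

$$T_2=3r+2M+2+3\tau=O\big(\tau+D\log(1+N/D)\big).$$

## IV. Main Results

Assumptions 1–3 hold throughout this section, and $A=\max\{\chi^0,NR/\mu\}$.

### A. Convergence Analysis

*Theorem 1:* For all integers $B,\tau\ge1$ and $q,Q\ge2$, Algorithm 1 with the time-triggered test satisfies $x_i^k\in\mathcal X_i$ and

$$\|\mathbf x^k-\mathbf x^*\|_1\le A\,2^{-\theta\lfloor k/T_1\rfloor},\qquad\theta=\Big(\frac1{\log q}+\frac1{\log Q}\Big)^{-1}.$$

*Theorem 2:* For every $\tau\ge1$, Algorithm 1 with the event-triggered test satisfies $x_i^k\in\mathcal X_i$ and

$$\|\mathbf x^k-\mathbf x^*\|_1\le A\,2^{-\lfloor k/T_2\rfloor/2}.$$

Each agent makes at most six broadcasts per halving of this bound, and none carries a payload.

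*Proof:* See Appendix A for both theorems. ∎

*Remark 2:* With capacity limits the optimal price need not be unique. If each $F_i'$ is $l$-Lipschitz, then $g$ has finitely many pieces, on each of which it is constant or has slope at least $1/l$. By (2), the distance from $\lambda^k$ to the set of optimal prices is then at most $l\|\mathbf x^k-\mathbf x^*\|_1$ for large $k$. Thus the prices converge with the same exponent under the smoothness assumption of [1].

### B. Optimality of the Rate

*Theorem 3:*

(a) For every graph and all $B,\tau\ge1$,
$$\rho^*\le\frac{\log C+12}{\max\{D,\tau/2\}}.$$
This holds even if the costs are smooth with $l/\mu=3$.

(b) If $C\ge\log^4(2N)$, then
$$\rho^*=\Theta\Big(\frac{\log C}{D+\tau}\Big).$$
For smaller $C$, the same formula holds up to a factor $O(\log(1+N/D)\log\log(2N))$.

(c) One has $\rho^*=(1+o(1))\log C/D$ in each of the following limits:

1. along any sequence of trees with $\tau=o(D)$ and $\log\log N=o(\log C)$;
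2. on any fixed graph, with $\tau=1$ and $B\to\infty$.

*Proof:* See Appendices B and C. ∎

*Remark 3:* In the range of the first statement of (b), and as long as $\tau\le D$, payload and frequency enter only through a logarithm. On a path with $B=1$, part (c) gives $\rho^*\sim\log N/N$ for $\tau=1$ and $\rho^*\sim\log N/(2N)$ for $\tau=\lceil\sqrt N\rceil$. Broadcasting $\sqrt N$ times less often thus costs only a factor of two in speed.

### C. Effectiveness of the Event-Triggered Scheme

*Theorem 4:* There is an absolute constant $D_0$ with the following property. If the graph is a tree with $D\ge D_0$ and $B\le\frac15\log D$, then every time-triggered algorithm has exponent
$$\rho=O\Big(\frac B\tau\cdot\frac{\log\log D}{\log D}\Big),$$
even if the costs are smooth with $l/\mu=3$.

*Proof:* See Appendices B and D. ∎

*Remark 4:* On such a tree take $B=1$ and $\tau\ge D\log(1+N/D)$. Theorem 2 gives the exponent $\Omega(1/\tau)$, which exceeds that of every time-triggered algorithm by a factor $\Omega(\log D/\log\log D)$. Merely counting transmitted bits gives the bound $O(B/\tau)$ and no separation. On a path with these parameters, Theorem 1 attains $\Omega(1/(\tau\log D))$, so Theorem 4 is tight there up to the factor $\log\log D$.

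## V. Numerical Example

The following figures evaluate Theorem 1 and are not a simulation. The IEEE 14-bus case of [1] has five generators, three of them saturated at the optimum, with $d=380$ MW and $\mu=0.06$. Connect them in a path and let $d_i=76$. Then $r=2$, and $R=16$ and $\chi^0=380$ are valid bounds, so $A<1334$.

For $B=16$, $\tau=1$, $q=4$ and $Q=256$, one gets $w=15$, $T_1=12$ and $\theta=1.6$. The total error is therefore below $0.01$ MW after 132 slots. The same guarantee holds for all other costs and limits with these values of $\mu$, $R$ and $\chi^0$.

## VI. Conclusion

The scalar EDP with strongly convex costs and capacity limits can be solved at a cost-independent linear rate under any prescribed payload and inter-event time. The best deterministic exponent has order $\log C/(D+\tau)$ once $C\ge\log^4(2N)$. A logarithmic gap remains for smaller $C$. Randomized algorithms, vector outputs and switching graphs are not covered.

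## Appendix A: Proofs of Theorems 1 and 2

*Lemma 2:* Suppose that the test is correct whenever (3) holds. Then (3) holds after every epoch, and the error after $n$ epochs is at most $A2^{-\theta n}$.

*Proof:* Initially (3) is Assumption 3. An epoch without a close verdict keeps $\lambda^*$ in $I$ and changes neither $\hat{\mathbf x}$ nor $\chi$.

Suppose that $\lambda$ is announced as close. By (2) and (4),
$$\|\mathbf x(\lambda)-\mathbf x^*\|_1=|g(\lambda)|\le2\delta.$$
The update preserves $\sum_i\hat x_i$, and the new references satisfy
$$\|\hat{\mathbf x}-\mathbf x(\lambda)\|_1\le\sum_i|e_i-\tilde e_i|+|\tilde g|\le2\delta.$$
They are therefore within $4\delta=\chi/Q$ of $\mathbf x^*$, which restores (3).

It follows that the last close price has error at most $\chi^0Q^{-n_2}$. By (2), the midpoint of $I$ has error at most $(NR/\mu)q^{-n_1}$. So the output has error at most $A2^{-m}$, where $m=\max\{n_1\log q,n_2\log Q\}$. Finally, $n=n_1+n_2\le m/\theta$. ∎

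It remains to check that both tests are correct.

*Proof of Theorem 1:* The rounding errors total at most $\delta$. Let $\lambda\ge\lambda^*$. By Lemma 1, no $e_i$ is clipped from below.

If some $e_i$ is clipped from above, the clipped values sum to at least $\chi-\chi/2$. Then $\tilde g\ge\chi/2-\delta>\delta$, and the verdict is high. If none is clipped, then $\sum_i|\tilde e_i-e_i|\le\delta$ and $\tilde g\ge g(\lambda)-\delta\ge-\delta$.

Thus the verdict is never low, and a close verdict satisfies (4). The case $\lambda\le\lambda^*$ is symmetric. So the test is correct, and Lemma 2 applies. ∎

*Proof of Theorem 2:* Consider one pass and put $V=\sum_iv_i$. Rounding is downward, so $S_i$ is at most the sum of $v$ over the subtree of $i$. If the root reaches $t=M$, then $V\ge1$, and Lemma 1 shows that the verdict is correct.

Otherwise $t_i<M$ for all $i$, and $S_{\rm root}<1$. Hence
$$0\le v_i-\tilde v_i\le\gamma_{t_i+1}-\gamma_{t_i}=\eta(S_i+r/N).$$
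Let $E=\sum_i(v_i-\tilde v_i)=V-S_{\rm root}$, so that $V\le1+E$. Each agent lies in at most $r+1\le2r$ subtrees. Therefore
$$E\le\eta(2rV+r)\le(3+2E)/50,$$
which gives $E\le1/16$.

If the root reaches $M$ in neither pass, it follows that $\sum_i|\tilde e_i-e_i|\le\chi/8=\delta$. In particular $|\tilde g-g(\lambda)|\le\delta$, so (5) is correct because $g$ is nondecreasing. Lemma 2 applies with $\theta=1/2$. Each agent broadcasts at most three times per epoch. ∎

## Appendix B: A Family of Hard Instances

**Construction.** Fix integers $n,s,L\ge1$ and put $b=2^{11}s$. There are two teams of $n$ *active* agents. Every other agent is *idle*, with $F_i(x)=x^2/2+2x$ and $\mathcal X_i=[0,1]$, so that its response vanishes on $[-1,1]$. All $d_i$ are zero.

Take a complete $b$-ary tree of depth $L$, whose vertices are called *cells*. The children of a cell $u$ are $u_1,\dots,u_b$. One team *owns* the cells of even depth, and the other those of odd depth.

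The input of an active agent is a *labeling*. It assigns a label $z(u)\in Z$ to every cell owned by the agent's team, and $z(u)=0$ to the other cells. Two cases will be used:

- $n=1$ and $Z=\{0,1/b,\dots,(b-1)/b\}$;
- $n$ large and $Z=\{0,1\}$.

Let $\psi(t)=\min\{1,2(1-|t|)_+\}$ and $c_j=-\frac12+\frac{2j-1}{2b}$. Define recursively
$$\phi_u(t)=\frac{z(u)}4\psi(t)+\frac1{2b}\sum_{j=1}^b\phi_{u_j}\big(2b(t-c_j)\big),$$
omitting the sum at depth $L$. The terms of the sum are supported on intervals that tile $[-\frac12,\frac12]$, where $\psi=1$. By induction, $\phi_u$ is $\frac12$-Lipschitz and vanishes outside $(-1,1)$.

Give the agent $\mathcal X_i=\mathbb R$ and the response $x_i(\lambda)=\phi_o(\lambda)-\lambda$, where $o$ is the top cell. That is, let $F_i'$ be minus the inverse of this function. Assumptions 2 and 3 hold with $\mu=2/3$, $R=1$ and $\chi^0=2N$, and every $F_i'$ is 2-Lipschitz. Rescaling price and power places the family in the class with any prescribed $\mu,R,\chi^0$, without changing $l/\mu$ or the exponent.

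Let $\bar z(u)$ be the average label of the team that owns $u$. Define offsets by
$$\xi(o)=0,\qquad\xi(u_j)=2b\big(\xi(u)+\bar z(u)/8-c_j\big).\tag{6}$$
Consider the equation $t=\xi(u)+\bar\phi_u(t)$, where $\bar\phi_u$ is the average over all $2n$ active agents. At $u=o$ it is the balance equation. If $t'\in[-1,1]$ solves it at $u_j$, then $c_j+t'/(2b)$ solves it at $u$. At a cell of depth $L$ with $|\xi(u)|\le1/4$, it is solved by $\xi(u)+\bar z(u)/8$. For such a cell, therefore,

$$\lambda^*=\lambda_u+(2b)^{-L}\big(\xi(u)+\bar z(u)/8\big),\tag{7}$$

where $\lambda_u$ depends only on $u$.

**Positions.** Let $\Omega_i(u)$ be the set of possible restrictions of agent $i$'s labeling to the subtree of $u$. A *position* consists of a cell $u$ and a nonempty set $\mathcal A_i$ of labelings for each active agent. The members of $\mathcal A_i$ must agree on the proper ancestors of $u$ and have distinct restrictions to the subtree of $u$. The *deficiency* of agent $i$ is $\Delta_i=\log(|\Omega_i(u)|/|\mathcal A_i|)\ge0$.

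A position is *good* if:

- $|\xi(u)|\le1/4$;
- the team that owns $u$ has average deficiency at most $1/32$;
- the other team has average deficiency at most $s+1$.

For a given algorithm, a position is *hidden until $k$* if all inputs in $\prod_i\mathcal A_i$ produce identical broadcasts in slots $1,\dots,k$. The top cell, with all labelings allowed, is good and hidden until 0.

Call $y_j=8(c_j-\xi(u))$ the *target* of $u_j$. Consecutive targets are $8/b$ apart. In a good position, $[0,1]$ contains at least $b/8$ targets, and each closed subinterval of length $1/2$ contains at least $b/16$.

For a nonempty subset $\mathcal A_i'\subseteq\mathcal A_i$ on which $z(u)$ is constant, put
$$\Delta_i'=\log\frac{\prod_j|\Omega_i(u_j)|}{|\mathcal A_i'|}.$$

*Lemma 3:* Consider a good position at a cell $u$ of depth less than $L$. Suppose that:

1. subsets $\mathcal A_i'$ are fixed for the team that does not own $u$, with average $\Delta_i'$ at most $2s+1$;
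2. for each of $b/16$ children $u_j$, the owning team has subsets $\mathcal A_i'$, which may depend on $j$, with constant labels at $u$, with $|\bar z(u)-y_j|\le1/b$, and with average $\Delta_i'$ at most $s+1$.

Then one of these children carries a good position whose sets are contained in the corresponding $\mathcal A_i'$.

*Proof:* To pass to $u_j$, keep one member of $\mathcal A_i'$ for each restriction to the subtree of $u_j$. Let $\Delta_{ij}\ge0$ be the resulting deficiency. A set is no larger than the product of its projections, so $\sum_j\Delta_{ij}\le\Delta_i'$.

Hence, at one of the given children, the team in condition 1 has average deficiency at most $16(2s+1)/b\le1/32$. This team owns that child. The other team has average deficiency at most $s+1$, and (6) gives $|\xi(u_j)|\le1/4$. ∎

*Lemma 4:* If a good position of depth $L$ is hidden until $k$, then some instance has $\|\mathbf x^k-\mathbf x^*\|_1\ge(2b)^{-L}/64$.

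*Proof:* The owning team can realize two values of $\bar z(u)$ that differ by at least $1/2$. Indeed, for $n=1$ at least $31b/32$ labels are available. For binary labels, at least half of the team has $\Delta_i<1$ and hence has both labels available.

Fix the inputs of the other team. By (7), the two optimal prices differ by at least $(2b)^{-L}/16$. So the two optimal outputs of an agent in the other team differ by at least $(2b)^{-L}/32$. That agent has the same data and receives the same broadcasts in both instances, so it gives the same output. ∎

Consequently, suppose that for infinitely many $L$ some good position of depth $L$ is hidden until $LP$. Then the exponent of the algorithm satisfies

$$\rho\le\frac{\log(2b)}P=\frac{\log s+12}P.\tag{8}$$

## Appendix C: Proof of Theorem 3

**Part (a).** Take $n=1$ and $s=C$, and place the two active agents at distance $D$.

*Claim.* Consider a good position of depth less than $L$, and a function on each $\mathcal A_i$ with at most $2^s$ values. Then some child carries a good position, with smaller sets, on which both functions are constant.

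For the agent that does not own $u$, keep the largest level set of its function. This gives $\Delta_i'\le2s+1$.

The owner's set misses at most a fraction $1/32$ of $\Omega_i(u)$. So for all but at most $b/16$ labels, it contains at least half of the members of $\Omega_i(u)$ with that label at $u$. The targets in $[0,1]$ lie within $1/b$ of distinct labels, and there are at least $b/8$ of them. At least $b/16$ targets therefore have a label of this kind. For each of them, fix that label and keep the largest level set, which gives $\Delta_i'\le s+1$. Lemma 3 proves the claim.

Now let a good position be hidden until $k$. It can be extended in two ways.

*One level for $D$ slots.* Change the input of one active agent within its set. By induction on $t$, this does not alter the broadcasts up to slot $k+t$ of agents at distance at least $t$ from it. So in slots $k+1,\dots,k+D$, the pattern of each active agent is a function of its own input, with at most $2^C$ values. Make both patterns constant by the claim. The idle agents have fixed data, so their broadcasts are then constant too. The new position is hidden until $k+D$.

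*Two levels for $\tau$ slots.* For each active agent, record the slot and word of the first broadcast that it would make in slots $k+1,\dots,k+\tau$ if the other active agent stayed silent, or record that there is none. On a history that cannot occur, take the agent to be silent. Make both records constant by the claim.

If neither record contains a broadcast, both agents are silent in these slots. Otherwise an earliest recorded broadcast really occurs, and its sender must be silent for the rest of the window. The pattern of the other agent is then a function of its own input. A second use of the claim gives a position hidden until $k+\tau$.

Thus (8) holds with $P=D$ and with $P=\tau/2$.

**Part (b).** The upper bound follows from (a), since $C\ge2$. For the lower bound put $C_0=B\lceil D/\tau\rceil$.

If $C_0\ge\frac12\log^2(2N)$, take $q=Q=\lceil C_0^{1/4}\rceil$ in Theorem 1. Then $w=O(\sqrt{C_0})$, $T_1=O(D+\tau)$ and $\theta\ge\frac18\log C_0$. The exponent is

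$$\Omega\big(\log C_0/(D+\tau)\big).\tag{9}$$

Let $C\ge\log^4(2N)$. If $C<256$, then $N$ is bounded and $q=Q=2$ suffices. If $C_0\ge\sqrt C$, then (9) suffices.

In the remaining case, $C\le C_0(2+\log\tau)$ gives $\log\tau>\sqrt C-2$. Since $\log D\le C^{1/4}$ and $C\ge256$,
$$B'=\lfloor\log(\tau/D)\rfloor\ge\sqrt C-C^{1/4}-3\ge\sqrt C/2.$$
Group the slots into frames of length $2^{B'}\in(\tau/(2D),\tau/D]$. The place of a broadcast within its frame conveys $B'$ bits. Run Theorem 1 with frames as slots, payload $B'$ and inter-event time $2D+1$. Actual broadcasts are then at least $\tau$ slots apart. By (9), the exponent is $\Omega(\log C/D)$ per frame, and hence $\Omega(\log C/\tau)$ per slot.

If $C<\log^4(2N)$, then $\log C\le4\log\log(2N)$, and Theorem 2 gives the stated factor.

**Part (c).** In both limits $C\to\infty$, so (a) gives the upper bound. Put $\Lambda=\lceil\log C\rceil$ and $Q=2^{\Lambda^2}$, so that $w=O(\Lambda^2+\log N)$. Any $q$ with $\log q\sim\log C$ then has $\theta\sim\log C$.

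In the first limit take $q=\lfloor BD/(\tau w\Lambda)\rfloor$. Since $BD/\tau\le C\le2(BD/\tau)\log(4N)$, one has $\log q\sim\log C$. A tree has $2r\le D+1$, so
$$T_1\le D+1+2\tau+2D/\Lambda=(1+o(1))D.$$

In the second limit take $q=\lfloor B/(Nw)\rfloor$. One word now holds a table of all the integers $u_i$ for all trial prices, with flags for the rows not yet known. After $D$ slots of forwarding these tables, every agent can compute the verdicts itself. Lemma 2 applies with epochs of length $D$. ∎

## Appendix D: Proof of Theorem 4

First a counting lemma is needed. It shows that a chain of short records cannot always determine a sum, even roughly.

*Lemma 5:* Let $\sigma_0,\dots,\sigma_m$ be functions on $\{0,1\}^m$, each with at most $\omega$ values, where $\sigma_0$ is constant. Suppose that $\sigma_t(z')=\sigma_t(z)$ implies
$$\sigma_v(z_1',\dots,z_t',z_{t+1},\dots,z_m)=\sigma_v(z)\quad\text{for all }v\ge t.$$
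Put $E=\lceil\sqrt{m\omega}\rceil$. Then one level set of $\sigma_m$ contains, for every $j\in\{0,\dots,m\}$, a vector whose sum is within $E$ of $j$.

*Proof:* For each value $\sigma$ of $\sigma_t$, let
$$a_t(\sigma)=\min\{z_1+\dots+z_t:\sigma_t(z)=\sigma\}.$$
Replacing the first $t$ entries of $z$ by a minimizing prefix shows that

$$a_{t+1}(\sigma_{t+1}(z))\le a_t(\sigma_t(z))+z_{t+1}.\tag{10}$$

There are at most $m\omega$ pairs $(t,\sigma)$ with $t<m$. So some $y\in\{0,\dots,E-1\}$ is a value of $a_t$ for at most $E$ indices $t<m$. Set $z_{t+1}=0$ for these indices and $z_{t+1}=1$ for the others.

By induction, $a_t(\sigma_t(z))\le y$ for all $t$. Indeed, by (10) this integer grows by at most one per step, and it cannot grow when it equals $y$.

Now replace the first $t=m-j$ entries of $z$ by a minimizing prefix. This leaves $\sigma_m$ unchanged. The prefix has sum in $[0,E]$, and the remaining $j$ entries have sum in $[j-E,j]$. ∎

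*Proof of Theorem 4:* Take $Z=\{0,1\}$ and
$$n=\lfloor(D+1)/2\rfloor,\qquad p=\Big\lfloor\frac{\log n}{4B}\Big\rfloor,\qquad\omega=2^{2pB}\le\sqrt n,\qquad s=4pB+3.$$
For large $D$ one has $p\ge1$, and hence $p\ge\log n/(8B)$. The teams are the first $n$ and the next $n$ agents on a longest path of the tree.

Let a good position at a cell $u$ of depth less than $L$ be hidden until $k$. The aim is a good position at a child that is hidden until $k+p\tau$. By symmetry, assume that the left team owns $u$.

*Records and classes.* The *record* of a link between two active agents lists the words that its two ends broadcast in slots $k+1,\dots,k+p\tau$. The schedule is fixed, so a link has at most $\omega$ possible records.

Deleting these links leaves one active agent in each component of the tree. So the broadcasts of an active agent are determined by its input and the broadcasts of its active neighbours. Call an input *compatible* with the records of the adjacent links if, on receiving the recorded words, the agent sends the recorded words. By induction over the slots, a choice of inputs produces given records exactly when each input is compatible with them. In particular, two executions with the same record on a link can be spliced at that link.

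A *class* of agent $i$ consists of all members of $\mathcal A_i$ that have a given label at $u$ and are compatible with given adjacent records. There are at most $2\omega^2=2^s/4$ classes. Call an input *typical* if every class containing it has at least $2^{-s}|\mathcal A_i|$ members. Then at least $3/4$ of $\mathcal A_i$ is typical.

*Steering the sum.* The left team has average deficiency at most $1/32$, so it contains $m=\lceil n/2\rceil$ agents with $\Delta_i\le1/2$. For each of them, the typical inputs make up at least a fraction $\frac34\cdot2^{-1/2}>\frac12$ of $\Omega_i(u)$. Each therefore has a typical input with label 0 at $u$ and a typical input with label 1. Fix two such inputs for each of these agents, and one typical input for every other active agent.

The resulting executions are indexed by $z\in\{0,1\}^m$. Let $\sigma_t(z)$ be the record of the link just to the right of the $t$th selected agent, and let $\sigma_0$ be constant. Splicing gives the hypothesis of Lemma 5.

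The lemma yields a family of executions that agree on all records adjacent to the right team. Their values of $\bar z(u)$ come within $(E+1)/n$ of every point of a subinterval of $[0,1]$ of length $m/n\ge1/2$. Since $E\le n^{3/4}+1$ and $b\le2^{11}(\log n+3)$, one has $(E+1)/n\le1/b$ for large $D$. So at least $b/16$ targets are matched to within $1/b$ by executions of the family.

*Descending.* For each such execution, let $\mathcal A_i'$ be the class given by agent $i$'s label and adjacent records. All inputs used are typical, so $\Delta_i'\le\Delta_i+s$. The classes of the right team are the same throughout the family. Both conditions of Lemma 3 therefore hold, and it gives a good position at a child. All inputs in this position produce the same records, so it is hidden until $k+p\tau$.

Repeating this step and applying (8) with $P=p\tau$ gives
$$\rho\le\frac{8B\big(\log(\log n+3)+12\big)}{\tau\log n},$$
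which is the stated bound. ∎
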